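# Over-parameterized Tensor Decomposition: Arbitrary Targets and Optimal Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Wu, Lee, Ma and Ge (2020) proved that a variant of gradient descent approximates every symmetric rank-$r$ tensor in $(\mathbb R^d)^{\otimes l}$ to accuracy $\epsilon$ using $O(r^{2.5l}\epsilon^{-5}\log(d/\epsilon))$ components. We strengthen this theorem in two directions. First, we drop the low-rank hypothesis. For an arbitrary target, $O(1/\delta)$ orthogonalized gradient steps on $O(r^{l-1}/\delta^{l-2})$ components reach a squared error within a factor $1+\delta$ of the best rank-$r$ approximation. To our knowledge, the best previous width for any polynomial-time algorithm was $O((r/\delta)^{l-1})$. Second, for rank-$r$ targets, plain gradient descent on a model with a shared linear layer succeeds in polynomial time with $r^{l-1}/l!+O(r^{l-2})$ components. This holds for every tensor supported on an $r$-dimensional subspace, and for that class the constant $1/l!$ is optimal.

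## 1 Introduction

Larger models are often easier to train, and tensor decomposition is one of the simplest problems in which this effect can be measured. Given a symmetric tensor $T^*\in(\mathbb R^d)^{\otimes l}$, one runs a gradient method on

$$\frac12\Big\|\sum_{i=1}^m c_iu_i^{\otimes l}-T^*\Big\|_F^2\tag{1}$$

and asks how large the width $m$ has to be.

Wang et al. (2020) showed that lazy training, in which the components barely move, needs $m=\Omega(d^{l-1})$ even for targets of rank one. Their main theorem concerns unit-norm targets of rank at most $r$. It reaches error $\epsilon$ in polynomial time with $m=O(r^{2.5l}\epsilon^{-5}\log(d/\epsilon))$. The algorithm adds a re-parameterization, a regularizer, a rescaling rule and periodic re-initialization to gradient descent.

Two questions remain. Can a gradient method exploit low-rank structure that is only approximate? When the structure is exact, how close can it come to the width dictated by counting parameters?

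For the first question, let $\mathrm{OPT}_r$ be the distance from $T^*$ to the tensors supported on an $r$-dimensional subspace. This is at most the distance to the symmetric tensors of rank $r$. With no assumption on $T^*$, Theorem 2 gives

$$\|T-T^*\|_F^2\le(1+\delta)\,\mathrm{OPT}_r^2\qquad\text{with}\qquad m=O\big(r^{l-1}/\delta^{l-2}\big).$$

Neither the width nor the number of gradient steps depends on $d$. For a rank-$r$ target and $\delta=1$, the result is an exact decomposition with $O(r^{l-1})$ components.

For the second question, Theorem 3 shows that $m=r^{l-1}/l!+O(r^{l-2})$ suffices for gradient descent with a constant step size, no regularizer and no re-initialization. Theorem 1 gives a matching lower bound for tensors supported on an $r$-dimensional subspace. That support condition is the only consequence of low rank used in the convergence proof of Wang et al.

### 1.1 Related work

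**Over-parameterized tensor decomposition.** Wang et al. (2020) point out that spectral methods achieve width $\Theta(r^{l-1})$ for exact rank $r$. For $l=3$, Arvanitakis et al. (2025) prove global convergence of alternating least squares with $O(r^2)$ components, and Arvanitakis et al. (2026) ask whether $o(r^2)$ is possible. Zhang et al. (2026) report subquadratic widths for classes of smoothed instances. These results all concern targets of exactly low rank.

**Bicriteria approximation.** The closest predecessor of Theorem 2 is Song et al. (2019). They sketch one mode at a time and obtain relative error $1+\delta$ at rank $O((r/\delta)^{l-1})$. Their algorithm runs in input-sparsity time, which we do not claim.

Our analysis uses sketched regression (Sarlós, 2006) and randomized subspace iteration (Halko et al., 2011). As in Camaño et al. (2025), it needs only a lower bound on the singular values of the sketch. Orthogonal trees of rank-one terms appear in Batselier et al. (2015), and orthogonalized alternating updates in Sharan and Valiant (2017).

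**Lazy training and feature learning.** Damian et al. (2022) use a single gradient step to expose a hidden subspace, as do the first steps of Algorithm 1. In Algorithm 2 one layer is made lazy by the zero-output, large-scale initialization of Chizat et al. (2019). The other layer moves far, following a time-varying form of the subspace flow of Oja (1989).

**Generic and maximal rank.** A generic complex symmetric tensor in $r$ variables has rank $(1+o(1))r^{l-1}/l!$ (Alexander and Hirschowitz, 1995). Blekherman and Teitler (2015) bound the maximal real rank by twice the generic rank. Buczyński and Michałek (2026) study the asymptotics of maximal rank for three-way tensors.

Our Lemma 4 is a specialization argument of the kind used by Abo et al. (2009). Lemma 3 implies that the maximal symmetric rank is asymptotic to the generic one. We make no priority claim for that existence statement, since our subject is what gradient descent finds.

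## 2 Notations

We write $[n]=\{1,\dots,n\}$. The order $l\ge3$ is fixed. The letters $C,\kappa$, and the constants in $O(\cdot)$, denote positive numbers that depend only on $l$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Matrix and tensor error terms $O(\cdot)$ are measured in the Frobenius norm $\|\cdot\|_F$. Arithmetic is exact.

**Tensors.** The matrix $\operatorname{mat}(T)$ is the unfolding of $T$ along its first mode. The tensor $W^{\otimes l}T$ is obtained by applying $W$ to every mode. We write $P_S$ for the orthogonal projector onto a subspace $S$, and $\operatorname{Sym}$ for the orthogonal projector onto symmetric tensors. The rank of a symmetric tensor is the least number of terms $c_iu_i^{\otimes l}$ that sum to it.

**Forms.** We identify a symmetric tensor $T$ with the polynomial $\langle T,x^{\otimes l}\rangle$. Vectors become linear forms, and $\operatorname{Sym}(w_1\otimes\dots\otimes w_n)$ becomes the product

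$$w_1\cdots w_n=\frac1{2^nn!}\sum_{s\in\{\pm1\}^n}s_1\cdots s_n\,(s_1w_1+\dots+s_nw_n)^n.\tag{2}$$

## 3 Problem setup and challenges

Fix $1\le r\le d$. Let $\mathcal C_r$ be the set of symmetric tensors that lie in $S^{\otimes l}$ for some $r$-dimensional subspace $S\subseteq\mathbb R^d$. It contains every symmetric tensor of rank at most $r$, however degenerate its components are. For an arbitrary symmetric target, put

$$\mathrm{OPT}_r=\min_{\dim S=r}\|T^*-P_S^{\otimes l}T^*\|_F .$$

Our algorithms are given $r$. They access $T^*$ only through the square loss and its gradients.

### 3.1 Challenge 0: counting parameters limits the width

The following bound applies to every algorithm, whatever its running time.

**Theorem 1.** *For each $\epsilon\in(0,1/2]$ there is a unit-norm $T^*\in\mathcal C_r$ such that any tensor $\sum_{i\le m}c_iu_i^{\otimes l}$ within distance $\epsilon$ of $T^*$ has*

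$$m\ge\Big(1-\frac{C}{\log(1/\epsilon)}\Big)\frac{r^{l-1}}{l!}.$$

We prove it in Appendix A.

### 3.2 Challenge 1: a general target has no invariant subspace

The analysis of Wang et al. rests on the fact that gradient steps never increase the mass of the components outside $S$. This fact requires $T^*\in S^{\otimes l}$.

For a general target, one can sketch a subspace of dimension about $r/\delta$ and fit the whole restriction of $T^*$ to it. By Theorem 1, such a fit can cost $\Omega((r/\delta)^{l-1})$ components. We avoid it by letting the later factors of a term depend on the earlier ones.

### 3.3 Challenge 2: cancelling in pairs doubles the width

A convenient starting point for gradient descent has zero output and a surjective Jacobian. The usual construction lists each component twice with opposite signs. The two copies have the same tangent space, so in $r$ dimensions this needs at least $2r^{l-1}/l!$ components. To meet Theorem 1, we must cancel the output using a vanishing fraction of the width.

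## 4 Algorithms and main results

### 4.1 Arbitrary targets

Take a rooted tree of depth $l-1$. Nodes at depths $0,\dots,l-3$ have $k$ children, and nodes at depth $l-2$ have $2r+1$ children. Every non-root node $\alpha$ carries a vector $y_\alpha\in\mathbb R^d$, and every leaf $\beta$ carries a second vector $z_\beta$. With $\beta|j$ denoting the ancestor of $\beta$ at depth $j$, the model is

$$T=\operatorname{Sym}(\hat T),\qquad \hat T=\sum_{\text{leaves }\beta}y_{\beta|1}\otimes\dots\otimes y_{\beta|l-1}\otimes z_\beta .$$

By (2), this is a re-parameterization of (1) with $m\le2^lk^{l-2}(2r+1)$. For $j<l$, *layer $j$* consists of the vectors $y_\alpha$ at depth $j$. Layer $l$ consists of the vectors $z_\beta$.

> **Algorithm 1: orthogonalized alternating gradient steps**
>
> $\mathrm{Step}(j)$: Set layer $j$ to zero. Take a gradient step of size 1 on $\frac12\|T-T^*\|_F^2$ with respect to that layer. If $j<l$, apply Gram–Schmidt to each group of siblings in the layer, replacing dependent vectors by zero.
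>
> 1. For $j=1,\dots,l-2$: re-initialize layers $j+1,\dots,l$ with independent standard Gaussian vectors, then do $\mathrm{Step}(j)$.
> 2. Re-initialize layer $l$ in the same way.
> 3. Repeat $H$ times: $\mathrm{Step}(l-1)$, then $\mathrm{Step}(l)$.

**Theorem 2.** *Let $T^*$ be any symmetric tensor and let $\delta\in(0,1]$. Run Algorithm 1 with $k=\lceil Cr/\delta\rceil$ and $H=\lceil C/\delta\rceil$. It uses $m=O(r^{l-1}/\delta^{l-2})$ components and $O(1/\delta)$ gradient steps. With probability at least $0.99$, its output satisfies*

$$\|T-T^*\|_F^2\le(1+\delta)\,\mathrm{OPT}_r^2 .$$

Algorithm 1 takes large steps, and its analysis belongs to randomized linear algebra. Our second algorithm is ordinary gradient descent.

### 4.2 Low-rank targets at optimal width

Write the components as $u_i=Wv_i$, where $W\in\mathbb R^{d\times r}$ is shared and $V=(v_1,\dots,v_m)\in\mathbb R^{r\times m}$. For fixed coefficients $c_i$ and step size $\eta$, define

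$$g(V)=\sum_{i=1}^mc_iv_i^{\otimes l},\qquad T=\eta^{-1/2}\,W^{\otimes l}g(V),\qquad f(W,V)=\tfrac12\|T-T^*\|_F^2 .$$

> **Algorithm 2: gradient descent with a shared layer**
>
> 1. Take $c$ and $V_0=\bar V$ from Lemma 3 below. They depend only on $l$, $r$ and a parameter $\gamma$.
> 2. Draw $W_0$ uniformly among matrices with orthonormal columns.
> 3. Iterate $(W,V)\leftarrow(W,V)-\eta\nabla f(W,V)$ until $\|T-T^*\|_F\le\epsilon$.

**Theorem 3.** *Let $\epsilon\in(0,1)$ and $\gamma\in[1/r,1]$. Algorithm 2 has width*

$$m\le(1+O(\gamma))\,\frac{r^{l-1}}{l!}.$$

*There is a step size $\eta=\eta(l,d,r,\gamma,\epsilon)$ such that, for every unit-norm $T^*\in\mathcal C_r$, the algorithm stops within $O(\gamma^{-C}r^{15l}d^{1.5l}\epsilon^{-3})$ iterations with probability at least $0.99$.*

Taking $\gamma=1/r$ gives $m=r^{l-1}/l!+O(r^{l-2})$ in polynomial time. For constant $\gamma$, the iteration bound also improves on that of Wang et al., which is $r^{7.5l^2+0.25l}d^{3l-4.5}\epsilon^{-15l-0.5}$ up to logarithmic factors.

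## 5 Summary of our techniques

### 5.1 Proof sketch for Theorem 2: passing energy down the tree

Let $S$ attain $\mathrm{OPT}_r$. For a node $\alpha$ at depth $j\le l-2$, use the trained vectors on its path to define

$$T_\alpha=T^*(y_{\alpha|1},\dots,y_{\alpha|j},\cdot,\dots,\cdot),\qquad w_\alpha=\|P_S^{\otimes(l-j)}T_\alpha\|_F^2,\qquad n_\alpha=\|T_\alpha\|_F^2-w_\alpha .$$

We regard $w_\alpha$ as signal and $n_\alpha$ as noise. One gradient step passes the signal to the children. The loss is proportional to the noise, however large the signal is.

**Lemma 1.** *Let $\alpha$ have depth $j\le l-3$, let $k\ge Cr$, and condition on the trained layers $1,\dots,j$. There is a random variable $\xi_\alpha\ge0$ with $\mathbb E\xi_\alpha=O(r/k)\,n_\alpha$ such that, with probability at least $1-2e^{-\kappa k}$,*

$$\sum_{\alpha'\text{ child of }\alpha}w_{\alpha'}\ge w_\alpha-\xi_\alpha .$$

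At depth $l-2$ the tensors $T_\alpha$ are matrices. There we can gain accuracy through extra steps instead of extra width.

**Lemma 2.** *Let $A\in\mathbb R^{d\times d}$ have singular values $s_1\ge s_2\ge\cdots$, and let $Z\in\mathbb R^{d\times(2r+1)}$ be standard Gaussian. Let $\Pi$ project onto the range of $(AA^\top)^{H-1}AZ$. Then almost surely*

$$\|\Pi A\|_F^2\ge\sum_{i\le r}s_i^2-\xi,\qquad\text{where }\ \xi\ge0\ \text{ and }\ \mathbb E\xi\le\frac1H\sum_{j>r}s_j^2 .$$

Because siblings are orthogonal, the total noise at each depth is at most $\mathrm{OPT}_r^2$. Summing the losses over the tree proves Theorem 2. The details are in Appendix C.

### 5.2 Proof sketch for Theorem 3: a fast core and a slow subspace

Let $J(V)$ be the derivative of $g$, viewed as a map into the symmetric tensors over $\mathbb R^r$. The next lemma resolves Challenge 2.

**Lemma 3.** *For $\gamma\in[1/r,1]$, a deterministic $\mathrm{poly}(r)$-time algorithm finds $\bar V\in\mathbb R^{r\times m}$ and $c\in\mathbb R^m$ with $m\le(1+O(\gamma))r^{l-1}/l!$, $\|\bar v_i\|\le1$ and $\|c\|\le1/l$, such that*

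$$g(\bar V)=0,\qquad\sigma^2I\preceq J(\bar V)J(\bar V)^*\preceq I,\qquad\sigma=\kappa\,\gamma^{C}r^{1-1.5l}.$$

The construction, given in Appendix B, splits the variables into groups. Almost every component involves only $l-1$ groups, so each monomial of its $l$-th power repeats a group. Such monomials are rare, and a few extra components cancel all of them.

From this starting point, $V$ quickly fits the part of $T^*$ supported on the range of $W$, and it moves very little in doing so. Meanwhile $W$ rotates slowly. Let $P$ project onto its range, let $Q$ be an orthonormal basis of $S$, and put $K=Q^\top PQ$. Up to small errors,

$$\dot K=l\,[(I-K)MK+KM(I-K)]$$

for a time-varying matrix $M\succeq0$.

Two potentials control this flow. The first, $\operatorname{tr}K^{-1}$, never increases, so no direction of $S$ is lost. The second, $-\log\det K$, decreases at a rate that dominates the loss up to a polynomial factor. Appendix D carries out this argument for the discrete iteration, including all error terms.

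## 6 Conclusion

Gradient methods can exploit approximate low-rank structure in any tensor, at a width independent of the ambient dimension. On $\mathcal C_r$, gradient descent attains the optimal leading constant. These two guarantees come from different algorithms, and it would be interesting to obtain both from one.

We have not lowered the exponent $l-1$. Theorem 1 concerns $\mathcal C_r$, so it does not exclude a smaller width for tensors of rank $r$. We also do not know whether the power of $\delta$ in Theorem 2 is optimal among polynomial-time algorithms.

## A Lower Bound for the Number of Components

**Proof of Theorem 1.** Projecting the components onto $S$ cannot increase the error, so we may take $d=r$. Identify the symmetric tensors isometrically with $\mathbb R^N$, where $N=\binom{r+l-1}{l}\ge r^l/l!$.

Let $m$ be the least width that achieves error $\epsilon$ for every unit tensor, and put $\nu=mr$. We may assume $\nu\le N$. By scaling, width $m$ achieves relative error $\epsilon$ for every tensor, and we may take all $c_i=\pm1$.

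Let $n=\lceil1/\epsilon\rceil$. Each $y\in[n]^N$ has an approximant $p$ with $\|p-y\|\le\epsilon n\sqrt N\le2\sqrt N$. Round each coordinate of $p$ to the nearest element of $[n]$, breaking ties downward. The result $\hat p$ satisfies $\|\hat p-y\|\le4\sqrt N$. By a volume bound, each $\hat p$ serves at most $e^{O(N)}$ points $y$.

Fix the signs $c_i$. Then $\hat p$ is determined by the signs of the $Nn$ polynomials $p_j-i-\frac12$, for $j\in[N]$ and $i\in[n]$. These have degree $l$ in the $\nu$ coordinates of the components. Fact 1 in Appendix E therefore gives

$$n^N\le e^{O(N)}\,2^m\,(CNn/\nu)^\nu\le e^{O(N)}n^\nu,$$

where we used $(N/\nu)^\nu\le e^N$. Hence $mr\ge(1-O(1/\log n))N$. ∎

## B Construction of the Initialization

Set

$$b=l(l-1),\qquad b_*=b^{l-1}/l,\qquad n=\lceil\gamma r\rceil,\qquad q=\lceil r/(bn)\rceil,\qquad r'=qbn .$$

Then $r\le r'\le(1+2b\gamma)r$ and $1/(2b\gamma)\le q\le2/\gamma$. Call a number *moderate* if its absolute value is at most $C\gamma^{-C}$.

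For each $(l-1)$-subset $I\subseteq[q]$, each $t\in[b_*]$ and each $a\in I$, we will choose a vector $z_{I,t,a}\in\mathbb R^b$. For each $l$-subset $L\subseteq[q]$, these vectors define a square matrix $M_L$. Its rows are indexed by $[b]^L$ and its columns by $(a,t,j)\in L\times[b_*]\times[b]$. Column $(a,t,j)$ is the product tensor with factor $e_j$ in position $a$ and factor $z_{L\setminus\{a\},t,a'}$ in every other position $a'$.

**Lemma 4.** *In deterministic $\mathrm{poly}(q)$ time, one can choose all entries of the vectors $z_{I,t,a}$ from $\{0,\dots,qb\}$ so that every $M_L$ is invertible.*

*Proof.* We first show that $\det M_L$ is a nonzero polynomial. Take $L=[l]$. Columns with different values of $a$ involve disjoint sets of unknowns, so we may specialize them separately.

Partition $[b]$ into sets $B_2,\dots,B_l$ of size $l$, and fix $B'\subseteq[b]$ of size $(l-1)^2$. For each $a\ge2$, choose $\pi(a)\in\{2,\dots,l\}\setminus\{a\}$, which is possible because $l\ge3$. The sets

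$$\mathcal R_a=\{\alpha\in[b]^l:\ \alpha_1\in B_a,\ \alpha_{\pi(a)}\in B'\}$$

are disjoint. Each has $b^l/l$ elements and is a union of $b_*$ lines in direction $a$. By choosing standard basis vectors for the unknowns, we can make the columns with label $a$ equal to the coordinate vectors $e_\alpha$, $\alpha\in\mathcal R_a$.

Delete these rows and columns. The remaining matrix is block diagonal, with one block for each $j\in[b]$. If $j\in B_a$, the rows of block $j$ are the $\alpha$ with $\alpha_1=j$ and $\alpha_{\pi(a)}\notin B'$. There are $(l-1)b^{l-2}=b_*$ of them.

The $(\alpha,t)$ entry of this block is $\prod_{a'\ge2}z_{L\setminus\{1\},t,a'}(\alpha_{a'})$. Distinct terms in the expansion of its determinant are distinct monomials. Thus every block has nonzero determinant, and $\det M_L\not\equiv0$.

Now fix the scalar unknowns one at a time. Each occurs in at most $q$ determinants, with degree at most $b$ in each. So at most $qb$ values make some determinant vanish identically, and a value in $\{0,\dots,qb\}$ remains available. Each determinant has constant size, so this value can be found by direct expansion. ∎

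By Cramer's rule and integrality, all entries of $M_L^{-1}$ are moderate.

**Proof of Lemma 3.** Work first with $r'$ variables $x_{a,s,j}$, where $a\in[q]$ is the *group*, $s\in[n]$ and $j\in[b]$. Write $x_{a,s}=(x_{a,s,j})_{j\in[b]}$.

Call a monomial *crowded* if two of its factors, possibly equal, belong to the same group. There are at most $(r')^{l-1}/q$ crowded monomials of degree $l-1$. Since $l\ge3$, every crowded monomial of degree $l$ is a multiple of one of them. We use three families of components.

*Main components.* For every $I$, every $t\in[b_*]$ and every $\mathbf s\in[n]^I$, include

$$v=\sum_{a\in I}\langle z_{I,t,a},x_{a,s_a}\rangle$$

with coefficient 1. There are $\binom q{l-1}n^{l-1}b_*\le(r')^{l-1}/l!$ of these.

*Paired components.* For each crowded monomial $\mu$ of degree $l-1$, apply (2) to its factors. Include each of the $2^{l-1}$ resulting linear forms twice, with coefficients $1$ and $-1$.

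*Cancelling components.* A main component involves only $l-1$ groups, so every monomial of its $l$-th power is crowded. Assigning each such monomial to one crowded divisor of degree $l-1$, we can write

$$\sum_{v\text{ main}}v^l=\sum_\mu\mu\,y_\mu$$

with linear forms $y_\mu$. The sum $\sum_\mu\|y_\mu\|_1$ is at most a moderate multiple of $r^{l-1}$. For each nonzero $y_\mu$, expand $\mu\cdot y_\mu/\|y_\mu\|_1$ by (2). Include the resulting $2^l$ forms, with their coefficients multiplied by $-\|y_\mu\|_1$.

The total output is zero. The last two families have $O((r')^{l-1}/q)=O(\gamma r^{l-1})$ members, which gives the bound on $m$. All components have moderate norm, and $\|c\|$ is at most a moderate multiple of $r^{l-1}$.

In the language of forms, the Jacobian is $J\zeta=l\sum_ic_i\zeta_iv_i^{l-1}$, where the $\zeta_i$ are linear forms. We claim that every monomial of degree $l$ has a preimage of moderate norm. For crowded monomials this follows from the paired components and (2).

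Any other monomial has the form $\prod_{a\in L}x_{a,s_a,\alpha_a}$. By Lemma 4, it is a combination, with moderate coefficients, of the $b^l$ products

$$x_{a,s_a,j}\prod_{a'\in L\setminus\{a\}}\langle z_{L\setminus\{a\},t,a'},x_{a',s_{a'}}\rangle .$$

Each product equals $x_{a,s_a,j}v^{l-1}/(l-1)!$ for a main component $v$, plus $O(1)$ crowded monomials with moderate coefficients. This proves the claim.

The coefficients of a unit-norm form have $\ell_1$ norm at most $(r')^{l/2}$. So every such form has a preimage whose norm is at most a moderate multiple of $r^{l/2}$. Setting $r'-r$ variables to zero preserves this property for forms in the remaining variables. It also preserves the cancellation.

Finally, divide all components by a common moderate factor, and divide $c$ by a moderate multiple of $r^{l-1}$, so that $\|\bar v_i\|\le1$ and $\|c\|\le1/l$. Every unit tensor now has a preimage of norm at most $1/\sigma$, which gives $JJ^*\succeq\sigma^2I$. The upper bound follows from $\|J\zeta\|_F\le l\sum_i|c_i|\|\zeta_i\|\le\|\zeta\|_F$. ∎

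## C Detailed Proof of Theorem 2

When a layer is zero, $\hat T=0$. The negative gradient of the loss with respect to that layer is then the gradient of $\langle T^*,\hat T\rangle$.

**Proof of Lemma 1.** Put $X=\operatorname{mat}(T_\alpha)$. In $\mathrm{Step}(j+1)$, the $i$-th child of $\alpha$ receives a positive multiple of $X\omega_i$. Here $\omega_i$ is the sum, over leaves $\beta$ below that child, of the tensors

$$y_{\beta|j+2}\otimes\dots\otimes y_{\beta|l-1}\otimes z_\beta,$$

divided by the square root of the number of those leaves.

These vectors have just been re-initialized, so the $\omega_i$ are i.i.d. and independent of $X$. The summands are uncorrelated and each has identity covariance, so $\mathbb E\omega_i\omega_i^\top=I$. Fact 3(a) gives $\mathbb E\langle\omega_i,v\rangle^4\le9^l\|v\|^4$ for all $v$. Let $\Omega=(\omega_1,\dots,\omega_k)$, and let $P_Y$ project onto the range of $X\Omega$, which is the span of the children.

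Let $\Pi=P_S^{\otimes(l-j-1)}$, and let $U$ be an orthonormal basis of the row space of $P_SX\Pi$. It has at most $r$ columns, and $\Pi U=U$. Put $N=X(I-UU^\top)$. Then

$$NU=0,\qquad\|N\|_F^2\le\|X-P_SX\Pi\|_F^2=n_\alpha .$$

Define $\xi_\alpha=4k^{-2}\|N\Omega\Omega^\top U\|_F^2$. The matrices $N\omega_i\omega_i^\top U$ are independent with mean zero. The fourth-moment bound and Cauchy–Schwarz give

$$\mathbb E\xi_\alpha=\frac4k\,\mathbb E\big[\|N\omega_1\|^2\|U^\top\omega_1\|^2\big]\le\frac{4\cdot9^l\,r}k\,n_\alpha .$$

By Fact 2, the matrix $\Sigma=U^\top\Omega\Omega^\top U$ satisfies $\Sigma\succeq(k/2)I$ with probability at least $1-2e^{-\kappa k}$. On this event, put

$$X'=X\Omega\Omega^\top U\Sigma^{-1}U^\top=XUU^\top+N\Omega\Omega^\top U\Sigma^{-1}U^\top .$$

We have $X'=P_YX'\Pi$, and $P_YX\Pi$ is the closest matrix of this form to $X$. Therefore

$$\|X\|_F^2-\|P_YX\Pi\|_F^2\le\|X-X'\|_F^2=\|N\|_F^2+\|N\Omega\Omega^\top U\Sigma^{-1}\|_F^2\le n_\alpha+\xi_\alpha .$$

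Since $\|X\|_F^2=w_\alpha+n_\alpha$ and $\|P_YX\Pi\|_F^2=\sum_{\alpha'}w_{\alpha'}$, the lemma follows. ∎

**Proof of Lemma 2.** If $A$ has rank at most $r$, then $\Pi A=A$ almost surely and we take $\xi=0$.

Otherwise, by rotation invariance, assume $A=\operatorname{diag}(A_1,A_2)$ is diagonal, with $A_1$ holding the top $r$ singular values. Split the rows of $Z$ into $Z_1,Z_2$ accordingly, and put $q=2H-1$. The range of $A^qZ$ contains the columns of

$$\begin{pmatrix}I\\F\end{pmatrix},\qquad F=A_2^qZ_2Z_1^\top(Z_1Z_1^\top)^{-1}A_1^{-q}.$$

Let $\Pi'\preceq\Pi$ project onto the span of these columns. It has trace $r$, and its diagonal blocks satisfy

$$(I+F^\top F)^{-1}\succeq I-F^\top F,\qquad F(I+F^\top F)^{-1}F^\top\preceq FF^\top .$$

Consequently,

$$\begin{aligned}\sum_{i\le r}s_i^2-\|\Pi'A\|_F^2&=\sum_{i\le r}(s_i^2-s_r^2)(1-\Pi'_{ii})+\sum_{j>r}(s_r^2-s_j^2)\Pi'_{jj}\\&\le\sum_{i\le r<j}(s_i^2-s_j^2)F_{ji}^2=:\xi .\end{aligned}$$

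By Fact 3(b), $\mathbb EF_{ji}^2=t^q/r$, where $t=s_j^2/s_i^2\in[0,1]$. Moreover,

$$(s_i^2-s_j^2)t^q=s_j^2(1-t)t^{q-1}\le s_j^2/q .$$

Summing over $i$ and $j$ and using $q\ge H$ completes the proof. ∎

**Proof of Theorem 2.** At each depth $j$, the nonzero tensors $y_{\alpha|1}\otimes\dots\otimes y_{\alpha|j}$ are orthonormal. Bessel's inequality gives

$$\sum_{\alpha\text{ at depth }j}n_\alpha\le\big\|T^*-(I^{\otimes j}\otimes P_S^{\otimes(l-j)})T^*\big\|_F^2\le\mathrm{OPT}_r^2 .\tag{3}$$

Consider a node $\alpha$ at depth $l-2$, and put $A=T_\alpha$. Collect the vectors of its leaves in matrices $Y$ and $Z$. Each round of the last phase sets $Y$ to an orthonormalization of $AZ$ and then sets $Z=A^\top Y$. At the end, $YZ^\top=\Pi_\alpha A$, where $\Pi_\alpha$ is the projector of Lemma 2.

The matrix $P_SAP_S$ has rank at most $r$, so $\sum_{j>r}s_j^2\le n_\alpha$ and $\sum_{i\le r}s_i^2\ge w_\alpha$. Conditionally on the earlier layers, Lemma 2 yields

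$$\|\Pi_\alpha T_\alpha\|_F^2\ge w_\alpha-\xi_\alpha,\qquad\mathbb E\xi_\alpha\le n_\alpha/H .$$

There are at most $lk^{l-3}$ nodes of depth at most $l-3$. For large $C$, the events of Lemma 1 hold at all of them with probability at least $0.995$. Summing down the tree then gives

$$\|\hat T\|_F^2\ge w_{\rm root}-\Xi,\qquad\Xi=\sum_\alpha\xi_\alpha .$$

The final $\hat T$ is an orthogonal projection of $T^*$, and $w_{\rm root}=\|T^*\|_F^2-\mathrm{OPT}_r^2$. Hence $\|\hat T-T^*\|_F^2\le\mathrm{OPT}_r^2+\Xi$.

By (3), $\mathbb E\Xi=O(r/k+1/H)\,\mathrm{OPT}_r^2$, which is at most $\delta\,\mathrm{OPT}_r^2/200$ for large $C$. Markov's inequality gives $\Xi\le\delta\,\mathrm{OPT}_r^2$ with probability at least $0.995$. Finally, $T^*$ is symmetric, so applying $\operatorname{Sym}$ to $\hat T$ does not increase the error. ∎

## D Detailed Proof of Theorem 3

Let $T^*\in S^{\otimes l}$, and let $Q\in\mathbb R^{d\times r}$ be an orthonormal basis of $S$. At each iteration define

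$$G=\eta^{-1/2}g(V),\qquad R=T-T^*,\qquad\Gamma=W^\top W,\qquad P=W\Gamma^{-1}W^\top,\qquad K=Q^\top PQ,$$

$$E=(W^\top)^{\otimes l}R=\Gamma^{\otimes l}G-(W^\top)^{\otimes l}T^*,\qquad B=\operatorname{mat}(T^*)W^{\otimes(l-1)},\qquad D=(I-P)B .$$

We track five scalars:

$$e=\|E\|_F,\qquad h=\|D\|_F,\qquad\Delta=\|\Gamma-I\|_F,\qquad\Phi=\operatorname{tr}K^{-1},\qquad\Psi=-\log\det K\ge0 .$$

With $F=\operatorname{mat}(R)W^{\otimes(l-1)}$, differentiation gives

$$\nabla_Vf=\eta^{-1/2}J(V)^*E,\qquad\nabla_Wf=lF\operatorname{mat}(G)^\top .\tag{4}$$

Since $W^\top F=\operatorname{mat}(E)$ and $(I-P)\operatorname{mat}(T)=0$, we also have

$$F=W\Gamma^{-1}\operatorname{mat}(E)-D .\tag{5}$$

### D.1 Initialization

Initially $G=0$, $\Delta=0$ and $e\le1$. Write $W_0=Z(Z^\top Z)^{-1/2}$ with $Z$ standard Gaussian, and put $Z_1=Q^\top Z$. Then

$$\Phi_0=\|ZZ_1^{-1}\|_F^2\le\|Z\|_F^2\,\|Z_1^{-1}\|^2 .$$

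By Markov's inequality and Fact 3(c), with probability at least $0.99$,

$$\Phi_0\le\Lambda:=Cdr^2,\qquad\text{and hence}\qquad\Psi_0\le r\log\Lambda .$$

The rest of the proof is deterministic and takes place on this event.

### D.2 One step

Let $\kappa_0\le1/2$ be a small constant. Call a time *good* if

$$e\le2,\qquad\Delta+\|V-\bar V\|_F\le\kappa_0\sigma^2,\qquad\Phi\le3\Lambda .$$

**Lemma 5.** *Suppose $\eta\le\kappa\min(\sigma^4,1/\Lambda)$ and time $t$ is good. Put $\omega_t=\Lambda\eta(e_t+h_t\Delta_t)+\Lambda^2\eta^2h_t^2$. Then $h_t=O(1)$, and*

$$\|V_{t+1}-V_t\|_F=O(\sqrt\eta\,e_t),\qquad\|\Gamma_{t+1}-\Gamma_t\|_F=O(\eta e_t+\eta^2h_t^2),\tag{6}$$

$$e_{t+1}\le(1-\sigma^2/2)e_t+O(\eta h_t^2),\tag{7}$$

$$\Phi_{t+1}\le(1+O(\omega_t))\Phi_t,\qquad\Psi_{t+1}\le\Psi_t-2l\eta h_t^2+O(\omega_t).\tag{8}$$

*Proof.* We omit the subscript $t$. At a good time, $\|W\|$, $\|\Gamma^{-1}\|$, $\|B\|_F$ and $h$ are $O(1)$. Solving the definition of $E$ for $G$ gives

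$$\operatorname{mat}(G)=W^\top B+O(e+\Delta),\tag{9}$$

so $\|G\|_F=O(1)$. Because $\|c\|\le1$, the first two derivatives of $g$ have norm $O(1)$ wherever all $\|v_i\|=O(1)$.

Let $X=W_{t+1}-W$. By (4) and (5),

$$\|X\|_F=O(\eta(e+h)),\qquad\|W^\top X\|_F=O(\eta e),\qquad(I-P)X=\eta lD\operatorname{mat}(G)^\top .\tag{10}$$

Now (6) follows from $V_{t+1}-V=-\sqrt\eta\,J(V)^*E$ and $\Gamma_{t+1}-\Gamma=W^\top X+X^\top W+X^\top X$.

*The core.* Write $\bar J=J(\bar V)$. Taylor's theorem gives

$$G_{t+1}-G=-\bar J\bar J^*E+O\big((\|V-\bar V\|_F+\sqrt\eta)\,e\big).$$

Decompose

$$E_{t+1}-E=\Gamma^{\otimes l}(G_{t+1}-G)+(\Gamma_{t+1}^{\otimes l}-\Gamma^{\otimes l})G_{t+1}-\big((W_{t+1}^\top)^{\otimes l}-(W^\top)^{\otimes l}\big)T^* .$$

The first term is $-\bar J\bar J^*E+O((\kappa_0\sigma^2+\sqrt\eta)e)$. The second is $O(\eta e+\eta^2h^2)$ by (6). The third has norm at most $l\|X^\top B\|_F+O(\|X\|_F^2)$. Since $X^\top B=X^\top D+X^\top W\Gamma^{-1}W^\top B$, this is $O(\eta e+\eta h^2)$ by (10).

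Lemma 3 gives $\|I-\bar J\bar J^*\|\le1-\sigma^2$. Thus (7) holds once $\kappa_0$ and $\kappa$ are small enough.

*The subspace.* The derivative of $W\mapsto P$ in direction $X$ is $(I-P)X\Gamma^{-1}W^\top$ plus its transpose. The Taylor remainder is $O(\|X\|_F^2)$. By (9) and (10),

$$(I-P)X\Gamma^{-1}W^\top=\eta l\,(I-P)BB^\top P+O(\eta h(e+\Delta)).$$

Put $M=Q^\top BB^\top Q\succeq0$. Since $B=QQ^\top B$, we have $h^2=\operatorname{tr}((I-K)M)$ and

$$K_{t+1}-K=\eta l\,[(I-K)MK+KM(I-K)]+N,\qquad\|N\|_F=O(\eta e+\eta h\Delta+\eta^2h^2).$$

Also $\|K_{t+1}-K\|_F=O(\eta(e+h))$. As $\eta\Lambda\le\kappa$, every matrix on the segment from $K$ to $K_{t+1}$ has an inverse of norm at most $2\Phi$. Second-order expansion, together with $\|K^{-1}\|_F\le\Phi$, gives

$$\Phi_{t+1}\le\Phi-2\eta l\operatorname{tr}\big((K^{-1}-I)M\big)+\Phi^2\|N\|_F+O\big(\Phi^3\eta^2(e+h)^2\big),$$

$$\Psi_{t+1}\le\Psi-2\eta l\operatorname{tr}\big((I-K)M\big)+\Phi\|N\|_F+O\big(\Phi^2\eta^2(e+h)^2\big).$$

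The first trace is nonnegative because $K\preceq I$, and the second equals $h^2$. The bounds $\Phi\le3\Lambda$, $e\le2$ and $\eta\Lambda\le1$ now give (8). ∎

### D.3 Completing the proof

Let $C_1\ge1$ be a large constant and $\kappa_1$ a small one. No constant hidden in $O(\cdot)$ below depends on them until the final iteration count. Set

$$A=1+r\log\Lambda,\qquad\tau=\frac{C_1A\Lambda^{l-1}}{\epsilon^2},\qquad\eta=\frac{\kappa_1\sigma^8}{\Lambda A^{3/2}\tau^{1/2}},\qquad H=\lceil\tau/\eta\rceil .$$

Since $\tau\ge A\Lambda^2$, we have $\eta\le\kappa_1\sigma^8/(\Lambda A)^2$. In particular, Lemma 5 applies at every good time.

Ignore the stopping rule. We show by induction that every $t\le H$ is good and satisfies

$$A_t:=\eta\sum_{s<t}h_s^2\le A .$$

This holds at $t=0$. Suppose it holds up to time $t<H$. Then $A_{t+1}\le A+O(\eta)\le2A$. Iterating and summing (7) gives

$$e_{t+1}\le1+O(\eta/\sigma^2)\le2,\qquad\sum_{s\le t}e_s=O(A/\sigma^2).\tag{11}$$

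By (6), for all $s\le t+1$,

$$\Delta_s=O(\eta A/\sigma^2),\qquad\|V_s-\bar V\|_F=O(\sqrt\eta A/\sigma^2).$$

Their sum is $O(\sqrt{\kappa_1}\,\sigma^2)$, which is at most $\kappa_0\sigma^2$ for small $\kappa_1$.

Cauchy–Schwarz gives $\eta\sum_{s\le t}h_s=O(\sqrt{A\tau})$. Therefore

$$\sum_{s\le t}\omega_s=O\Big(\frac{\Lambda\eta A}{\sigma^2}\big(1+\sqrt{A\tau}\big)+\Lambda^2\eta A\Big)=O(\kappa_1).$$

From (8) and $\Psi_{t+1}\ge0$ we obtain

$$\Phi_{t+1}\le\Lambda\exp(O(\kappa_1))\le3\Lambda,\qquad2l\,A_{t+1}\le\Psi_0+O(\kappa_1)\le A .$$

This closes the induction.

It remains to bound the loss. At a good time, $WW^\top\succeq P/2$, so $Q^\top WW^\top Q\succeq K/2\succeq I/(6\Lambda)$. Since $T^*\in S^{\otimes l}$,

$$h^2=\big\|(I-P)\operatorname{mat}(T^*)\,Q^{\otimes(l-1)}(Q^\top W)^{\otimes(l-1)}\big\|_F^2\ge(6\Lambda)^{-(l-1)}\|(I-P)\operatorname{mat}(T^*)\|_F^2 .$$

We have $P^{\otimes l}T=T$ and $P^{\otimes l}R=(W\Gamma^{-1})^{\otimes l}E$. Projecting one mode at a time gives

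$$\begin{aligned}\|R\|_F^2&=\|P^{\otimes l}R\|_F^2+\|T^*-P^{\otimes l}T^*\|_F^2\\&\le O(e^2)+l\,\|(I-P)\operatorname{mat}(T^*)\|_F^2=O(e+\Lambda^{l-1}h^2).\end{aligned}$$

Average over time, using (11) and $A_H\le A$:

$$\frac1H\sum_{t<H}\|R_t\|_F^2=O\Big(\frac{\eta A/\sigma^2+\Lambda^{l-1}A}{\tau}\Big)=O(\epsilon^2/C_1).$$

For large $C_1$, some iterate before time $H$ has error at most $\epsilon$. Finally, substituting $\Lambda=Cdr^2$, $A^3=O(r^3\sqrt d)$ and $\sigma^{-8}=O(\gamma^{-C}r^{12l-8})$ gives

$$H=O\big(A^3\Lambda^{(3l-1)/2}\sigma^{-8}\epsilon^{-3}\big)=O\big(\gamma^{-C}r^{15l}d^{1.5l}\epsilon^{-3}\big).\qquad∎$$

## E Tools

**Fact 1** (Warren, 1968; Pollack and Roy, 1993). If $s\ge\nu$, then $s$ real polynomials of degree at most $l$ in $\nu$ variables realize at most $(Cs/\nu)^\nu$ sign vectors in $\{-,0,+\}^s$.

**Fact 2** (Oliveira, 2016). Let $x_1,\dots,x_k\in\mathbb R^n$ be i.i.d., with $\mathbb Ex_1x_1^\top=I$ and $\mathbb E\langle x_1,v\rangle^4\le\beta\|v\|^4$ for all $v$. For $\theta\in(0,1)$, with probability at least $1-\theta$,

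$$\frac1k\sum_{i=1}^kx_ix_i^\top\succeq\Big(1-C\sqrt{\frac{\beta\,(n+\log(2/\theta))}{k}}\Big)I .$$

**Fact 3** (Gaussian estimates).

(a) A polynomial $p$ of degree at most $l$ in Gaussian variables satisfies $\mathbb Ep^4\le9^l(\mathbb Ep^2)^2$ (Janson, 1997).

(b) If $Z\in\mathbb R^{r\times n}$ is standard Gaussian and $n\ge r+2$, then $\mathbb E(ZZ^\top)^{-1}=I/(n-r-1)$. This is the inverse Wishart mean; see Halko et al. (2011).

(c) If $Z\in\mathbb R^{r\times r}$ is standard Gaussian, then $\Pr[\|Z^{-1}\|\ge x]\le2.35\sqrt r/x$ for all $x>0$ (Sankar et al., 2006).
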